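\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,times}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{L_{\text{spread}}}
\newcommand{\coll}{\bm{\delta_v}}
\newcommand{\unif}{\bm{\sigma_{d-1}}}

\title{Balanced in One Step: A Short Proof of the Spread Theorem\\ for Supervised Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A useful representation separates classes without erasing the differences inside them.
Chen et al.\ (2022) showed that a weighted sum of the supervised contrastive loss and a class-conditional InfoNCE loss can strike this balance: for two classes and weights in an explicit interval $(2/3,c_{\tau,d})$, a partly spread geometry does at least as well as both class collapse and uniformity.
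We give a short, elementary proof with the same interval and the same optimal angle.
Evaluating the loss at one trial angle settles both comparisons and shows that the optimal angle exists.
The argument needs no potential theory, case analysis, or entropy estimate.
It also gives strict inequalities, and it extends to any number $K$ of classes up to the embedding dimension, where the exact threshold for collapse is $K/(2K-1)$.
\end{abstract}

\section{Introduction}

What a representation can be reused for depends on which distinctions it keeps.
Supervised contrastive learning~\cite{khosla} keeps few of them: at the optimum, each class occupies a single point~\cite{graf}.
The InfoNCE loss goes to the other extreme and prefers the uniform distribution on the sphere~\cite{wang}.

Chen et al.~\cite{chen} mix the two kinds of loss with a weight $\alpha$.
Their main result on the mixture~\cite[Theorem~2]{chen}, which we call the \emph{spread theorem}, considers splitting each class into two points at angles $\pm\theta$ from its center.
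For a range of $\alpha$, it identifies the best angle $\theta^\star$ and shows that the split geometry is at least as good as both extremes.
A proof has to meet two challenges.

\textbf{Challenge 1: Beating Both Extremes.}
The original proof examines three ranges of $\alpha$ and computes the optimal loss, which involves a binary entropy.
It compares this value with collapse by a monotonicity argument, and with uniformity by a quadratic entropy bound and results on energy minimization.
We never compute the optimal loss.
The trial angle given by $\sin^2\theta=\tau(3\alpha-2)$, where $\tau$ is the temperature, already beats both extremes on the whole interval.

\textbf{Challenge 2: Locating the Optimal Angle.}
The formula for $\theta^\star$ is an arcsine, so its argument must be at most $1$.
The original proof derives the formula under an upper bound on $\alpha$ that ensures this, but does not check that the stated interval respects that bound.
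We observe that the widest split, $\theta=\pi/2$, is never better than uniformity.
The trial angle therefore beats both ends of the family, which forces the minimizer to be an interior critical point.

\textbf{Consequences.}
The complete proof is in Appendix~\ref{app:main}. It yields more than the original statement:
\begin{itemize}
\item \textbf{Sharper conclusions.} Both comparisons are strict. The interval of weights is nonempty for every temperature and dimension, which~\cite{chen} checks numerically for selected values.
\item \textbf{More classes.} Changing one coefficient covers $K\le d$ classes in dimension $d$. For $K=3$,~\cite{chen} gives a sketch that ends in a numerical check.
\end{itemize}

\section{Background}

Section~\ref{sec:loss} defines the loss, and Section~\ref{sec:geom} defines the geometries to be compared. The setting is that of~\cite{chen}.

\subsection{Data Setup and Loss}\label{sec:loss}

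Fix a dimension $d\ge2$, a temperature $\tau>0$, and $K$ equally likely classes with $2\le K\le d$. The spread theorem concerns $K=2$.
A \emph{geometry} $\bm\mu=\{\mu_y\}$ assigns to each class a probability measure on the unit sphere $\mathcal S^{d-1}$, the law of its embeddings.
Draw a class $y$ uniformly. Given $y$, independently draw an anchor $u\sim\mu_y$, a positive $u^+\sim\mu_y$, and a negative $u^-$ from a uniformly chosen other class.
The asymptotic loss is
\begin{align*}
\Ls(\bm\mu,\alpha)={}&(1-\alpha)\,\E\log\E_{u^-}e^{-\|u-u^-\|^2/2\tau}
+\alpha\,\E\log\E_{u^+}e^{-\|u-u^+\|^2/2\tau}\\
&+(1-\alpha)\,\E\|u-u^+\|^2/2\tau ,
\end{align*}
where the inner expectations are conditional on $(y,u)$.
The definition in~\cite{chen} has a fourth term, which vanishes when every input shares its embedding with its augmentations. As in their proof, all geometries are realized in this way.

\subsection{Three Geometries}\label{sec:geom}

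Let $v_0,\dots,v_{K-1}$ be the vertices of a regular simplex inscribed in the sphere, so that $v_y^\top v_{y'}=-1/(K-1)$ for $y\ne y'$.
They span $K-1<d$ dimensions, so we can fix a unit vector $w$ orthogonal to all of them.

\textbf{Collapsed Geometry.} In $\coll$, class $y$ sits at the point $v_y$.

\textbf{Uniform Geometry.} In $\unif$, every class is uniform on the sphere.

\textbf{Split Geometry.} In $\bm\mu_\theta$, for $\theta\in[0,\pi/2]$, class $y$ is divided equally between the points $v_y\cos\theta\pm w\sin\theta$.
The angle $\theta=0$ gives $\coll$. For $K=2$, taking $v_0=-v_1=e_1$ and $w=e_2$ gives the family of~\cite{chen}.

\section{Controlling Spread}

In Section~\ref{sec:one}, we reduce the comparison to a function of one variable.
In Section~\ref{sec:main}, we state the spread theorem and the chain of inequalities that proves it.
In Section~\ref{sec:multi}, we allow more classes.
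Proofs appear in Appendix~\ref{app:proofs}.

\subsection{The Loss in One Variable}\label{sec:one}

Let $X$ be one coordinate of a uniform point on $\mathcal S^{d-1}$, and put
\[
t=1/\tau,\qquad \beta=3\alpha-2,\qquad \ell=\log\E e^{tX},\qquad J(\bm\mu)=\Ls(\bm\mu,\alpha)+\alpha t .
\]
The shift by $\alpha t$ does not affect any comparison between geometries.

\begin{restatable}{lemma}{losslemma}\label{lem:loss}
Let $K=2$. Then $J(\unif)=\ell$ and $J(\bm\mu_\theta)=g(t\sin^2\theta)$, where
\[
g(s)=\log\cosh s+\beta(t-s),\qquad 0\le s\le t .
\]
\end{restatable}

This formula explains the threshold $2/3$. A small split costs about $s^2/2$ and gains $\beta s$, so it pays exactly when $\beta>0$.

\subsection{The Spread Theorem}\label{sec:main}

The upper end of the interval in~\cite{chen} is
\[
c_{\tau,d}=\frac{2+\frac1\tau-\sqrt{\frac1\tau\left(\frac1\tau-2\right)-2\log W}}{3},
\qquad
W=\frac{2^{d-2}\,\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d-1}2)}\int_0^1e^{-2q/\tau}\big(q(1-q)\big)^{\frac{d-3}2}\,dq .
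\]
The number $W$ is called the Wiener constant there.

\begin{restatable}{theorem}{spreadtheorem}\label{thm:main}
Let $K=2$, $d\ge2$ and $\tau>0$. Then $c_{\tau,d}$ is real and exceeds $2/3$. Every $\alpha\in(2/3,c_{\tau,d})$ is less than $1$, and for such $\alpha$ the angle
\[
\theta^\star=\arcsin\sqrt{\frac\tau2\log\frac{3\alpha-1}{3-3\alpha}}
\]
is well defined and lies in $(0,\pi/2)$. It is the unique minimizer of $\Ls(\bm\mu_\theta,\alpha)$ over $\theta\in[0,\pi/2]$, and
\[
\Ls(\bm\mu_{\theta^\star},\alpha)<\min\{\Ls(\coll,\alpha),\,\Ls(\unif,\alpha)\}.
\]
\end{restatable}

The proof rests on one chain of inequalities:
\begin{equation}\label{eq:chain}
g(\beta)\;\le\;\beta t-\tfrac12\beta^2\;<\;\min\{g(0),\ell\}\;\le\;\min\{g(0),g(t)\}.
\end{equation}
The first step is $\log\cosh s\le s^2/2$, the second is the hypothesis on $\alpha$ rearranged, and the third comes from $|X|\le1$.
Since $g(0)$ and $\ell$ are the values of $J$ at collapse and uniformity, the first two steps meet Challenge~1. The third meets Challenge~2.

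Each point of $\bm\mu_\theta$ lies at distance $\sin\theta$ from its class mean. Theorem~\ref{thm:main} therefore also gives the value $\sin\theta^\star$ for the spread in~\cite[Corollary~1]{chen}.

\subsection{More Classes}\label{sec:multi}

The number of classes enters only through the coefficient $\beta$. Define
\[
\beta_K=2\alpha-1-\frac{1-\alpha}{K-1}=\frac{(2K-1)\alpha-K}{K-1}.
\]

\begin{restatable}{proposition}{multiclass}\label{prop:multi}
Let $2\le K\le d$.
\begin{enumerate}
\item[(a)] If $0<\beta_K<3c_{\tau,d}-2$, the unique best split has $\sin^2\theta=\tau\operatorname{artanh}\beta_K$, and its loss is strictly below those of $\coll$ and $\unif$.
\item[(b)] For $\alpha\in[0,1]$, the geometry $\coll$ minimizes $\Ls$ over all geometries if and only if $\alpha\le K/(2K-1)$.
\end{enumerate}
\end{restatable}

For $K=3$ the threshold is $3/5$, which agrees with the value of about $0.6$ found numerically in~\cite[Appendix~D.1]{chen}.

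\section{Related Work and Discussion}

The spread theorem, its constant, and the two-class split family are due to Chen et al.~\cite{chen}, who also use a multiple of $\sin^2\theta/\tau$ as a variable.
Theirs is the only earlier proof we know of. Table~\ref{tab:compare} compares it with ours.
The bound $\log\cosh s\le s^2/2$ is classical~\cite{hoeffding}. It is the Legendre dual of the entropy bound used in~\cite{chen}, which is why the trial angle recovers exactly their constant.
The Jensen argument with class means in Proposition~\ref{prop:multi}(b) is standard in work on collapse~\cite{graf,jiang}.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.21\textwidth}p{0.43\textwidth}p{0.26\textwidth}}
\toprule
\textbf{Step}&\textbf{Chen et al.~\cite{chen}}&\textbf{This paper}\\
\midrule
Loss of $\unif$&An identity from~\cite{wang} and four results from~\cite{bhs}&The law of one coordinate\\
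Beating $\coll$&Three ranges of $\alpha$, the optimal value, monotonicity&Chain~\eqref{eq:chain}\\
Beating $\unif$&The optimal value, a quadratic entropy bound&Chain~\eqref{eq:chain}\\
Existence of $\theta^\star$&Not checked on the stated interval&Chain~\eqref{eq:chain}\\
$c_{\tau,d}>2/3$&Numerical evaluation&$\ell>0$\\
\bottomrule
\end{tabular}
\end{table}

The closest later work is by Lee et al.~\cite{lee}. They find the minimizers and the collapse threshold of a different, finite-sample mixture, whose denominators range over all embeddings, when the dimension is at least the number of instances minus one.
Other work studies collapse through the bias of gradient descent~\cite{xue} and through weighted InfoNCE objectives~\cite{vock}.

In summary, the spread theorem follows from testing one function at one point.
Like the original, Theorem~\ref{thm:main} optimizes within the split family. It does not identify the minimizer over all geometries above the collapse threshold.

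\begin{thebibliography}{10}\small
\bibitem{bhs} S.~V. Borodachov, D.~P. Hardin, and E.~B. Saff. \emph{Discrete Energy on Rectifiable Sets}. Springer, 2019.
\bibitem{chen} M.~F. Chen, D.~Y. Fu, A.~Narayan, M.~Zhang, Z.~Song, K.~Fatahalian, and C.~R\'e. Perfectly balanced: Improving transfer and robustness of supervised contrastive learning. In \emph{ICML}, 2022. Numbering follows arXiv:2204.07596.
\bibitem{graf} F.~Graf, C.~D. Hofer, M.~Niethammer, and R.~Kwitt. Dissecting supervised contrastive learning. In \emph{ICML}, 2021.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{jiang} R.~Jiang, T.~Nguyen, S.~Aeron, and P.~Ishwar. Hard-negative sampling for contrastive learning: Optimal representation geometry and neural- vs dimensional-collapse. arXiv:2311.05139, 2023.
\bibitem{khosla} P.~Khosla et al. Supervised contrastive learning. In \emph{NeurIPS}, 2020.
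\bibitem{lee} C.~Lee, J.~Oh, K.~Lee, and J.~Sohn. A theoretical framework for preventing class collapse in supervised contrastive learning. In \emph{AISTATS}, 2025.
\bibitem{vock} R.~Vock, E.~Duchesnay, and B.~Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.
\bibitem{wang} T.~Wang and P.~Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. In \emph{ICML}, 2020.
\bibitem{xue} Y.~Xue, S.~Joshi, E.~Gan, P.-Y. Chen, and B.~Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. In \emph{ICML}, 2023.
\end{thebibliography}

\appendix
\bigskip\noindent
Appendix~\ref{app:proofs} proves the results above. Appendix~\ref{app:transfer} is independent of them and treats the transfer bound of~\cite{chen}.

\section{Proofs}\label{app:proofs}

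\subsection{Proofs for Sections~\ref{sec:one} and~\ref{sec:main}}\label{app:main}

\losslemma*
\begin{proof}
Unit vectors satisfy $\|u-u'\|^2/2\tau=t-t\,u^\top u'$, so
\begin{equation}\label{eq:J}
J=(1-\alpha)\,\E\log\E_{u^-}e^{t u^\top u^-}+\alpha\,\E\log\E_{u^+}e^{t u^\top u^+}-(1-\alpha)\,\E[t\,u^\top u^+].
\end{equation}
Condition on $(y,u)$. Under $\unif$, rotation invariance shows that both inner products have the law of $X$, which has mean zero. Hence $J=\ell$.

Under $\bm\mu_\theta$, with $s=t\sin^2\theta$, we have
\[
t\,u^\top u^-=-(t-s)\pm s,\qquad t\,u^\top u^+=(t-s)\pm s,
\]
where each sign is a fair coin flip. The three expectations in~\eqref{eq:J} are thus $\log\cosh s-(t-s)$, $\log\cosh s+(t-s)$, and $t-s$. This gives $J=\log\cosh s+(3\alpha-2)(t-s)$.
\end{proof}

\spreadtheorem*
\begin{proof}
Comparing power series, with $(2k)!\ge2^kk!$, gives $\cosh s\le e^{s^2/2}$.
Since $X$ is symmetric, $e^\ell=\E\cosh(tX)$. As $0<|X|\le1$ almost surely,
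\begin{equation}\label{eq:ell}
0<\ell\le\log\cosh t\le t^2/2 .
\end{equation}

We first rewrite the hypothesis. The coordinate $X$ has the standard density $\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}(1-x^2)^{(d-3)/2}$ on $(-1,1)$.
Substituting $x=1-2q$ in the definition of $W$ gives $W=\E e^{t(X-1)}=e^{\ell-t}$, and so
\[
3c_{\tau,d}-2=t-\sqrt{t^2-2\ell}.
\]
This is real and positive by~\eqref{eq:ell}. The hypothesis on $\alpha$ now says that $\beta>0$ and $t-\beta>\sqrt{t^2-2\ell}$.
Thus $\beta\in(0,t)$, and squaring gives $\beta t-\beta^2/2<\ell$.

Now test $g$ at $s=\beta$. Since $g(0)=\beta t$ and $g(t)=\log\cosh t\ge\ell$,
\[
g(\beta)\le\tfrac12\beta^2+\beta(t-\beta)=\beta t-\tfrac12\beta^2<\min\{g(0),\ell\}\le\min\{g(0),g(t)\}.
\]
The continuous function $g$ attains its minimum on $[0,t]$, and by this chain every minimizer $s^\star$ is interior. Hence $0=g'(s^\star)=\tanh s^\star-\beta$. This forces $\beta<1$, that is, $\alpha<1$, and determines the minimizer:
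\[
s^\star=\frac12\log\frac{1+\beta}{1-\beta}=\frac12\log\frac{3\alpha-1}{3-3\alpha}\in(0,t).
\]
The map $\theta\mapsto t\sin^2\theta$ is an increasing bijection from $[0,\pi/2]$ onto $[0,t]$, and the angle corresponding to $s^\star$ is $\theta^\star$. By Lemma~\ref{lem:loss}, it is the unique best angle, and
\[
J(\bm\mu_{\theta^\star})\le g(\beta)<\min\{g(0),\ell\}=\min\{J(\coll),J(\unif)\}.\qedhere
\]
\end{proof}

\subsection{Proof for Section~\ref{sec:multi}}

\multiclass*
\begin{proof}
(a) The only change in the proof of Lemma~\ref{lem:loss} is that $t\,u^\top u^-=-\frac{t-s}{K-1}\pm s$ under $\bm\mu_\theta$. The lemma therefore holds with $\beta_K$ in place of $\beta$.
The analysis of $g$ above used only $0<\beta<3c_{\tau,d}-2$, so it applies unchanged.

(b) If $\beta_K>0$, then $g'(0)=-\beta_K<0$, so a small split beats $\coll$.
Suppose that $\beta_K\le0$. For any geometry $\bm\mu$, let $m_y$ be the mean of $\mu_y$ and put $\rho=\frac1K\sum_y\|m_y\|^2\le1$. Then
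\[
\E[u^\top u^+]=\rho,\qquad
\E[u^\top u^-]=\frac{\|\sum_ym_y\|^2-K\rho}{K(K-1)}\ge-\frac{\rho}{K-1}.
\]
Applying Jensen's inequality $\log\E e^Z\ge\E Z$ in~\eqref{eq:J} gives $J(\bm\mu)\ge\beta_Kt\rho\ge\beta_Kt=J(\coll)$.
\end{proof}

\section{An Additional Result: The Transfer Bound}\label{app:transfer}

Chen et al.\ also relate spread to transfer error~\cite[Theorem~3]{chen}. That statement needs a factor of $2$ corrected. Their strategy, concentration followed by Markov's inequality, can then be carried out in a few lines.

A class has two subclasses with proportions $p,p'>0$, where $p+p'=1$. Their embeddings are independent random unit vectors $U,U'$ with means $a,a'$. Put
\[
\sigma=\E\|U-a\|,\qquad \sigma'=\E\|U'-a'\|,\qquad D=\E\|U-U'\|,
\]
and assume that $\|U-a'\|\ge\kappa D$ almost surely, for some $\kappa>0$.
Let $S$ be the spread of the class, the expected distance of its embeddings from their mean $pa+p'a'$. Define
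\[
\Delta=\frac{S-p^2\sigma-p'^2\sigma'}{2pp'},\qquad r=\kappa^2\Delta^2-\big|\|a\|^2-\|a'\|^2\big| .
\]
The last term is the absolute difference of the two subclass variances.
Let $\hat a,\hat a'$ be empirical means of at least $m$ independent samples each. For $\gamma>1$, the transfer error on a fresh point is $L_\gamma=\Pr_U\big(U^\top(\hat a-\hat a')<\log\gamma\big)$.

\begin{proposition}
Let $0<\eta<1$ and $\varepsilon=\sqrt{2d\log(4d/\eta)/m}$. If $r>2\log\gamma$, then with probability at least $1-\eta$,
\[
L_\gamma\le\frac{\sigma+2\sqrt\varepsilon}{\sqrt{r-2\log\gamma}} .
\]
\end{proposition}

\begin{proof}
We have
\[
S=p\,\E\|p(U-a)+p'(U-a')\|+p'\,\E\|p'(U'-a')+p(U'-a)\|.
\]
By Jensen's inequality, $\E\|U-a'\|$ and $\E\|U'-a\|$ are at most $D$, so the triangle inequality gives $|\Delta|\le D$. Hence, almost surely,
\[
2U^\top(a-a')=\|U-a'\|^2-\|U-a\|^2+\|a\|^2-\|a'\|^2\ge r-\|U-a\|^2 .
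\]
By Hoeffding's inequality~\cite{hoeffding}, an average of at least $m$ independent variables in $[-1,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-mx^2/2}$.
A union bound over $2d$ coordinates shows that, with probability at least $1-\eta$, both $\|\hat a-a\|$ and $\|\hat a'-a'\|$ are at most $\varepsilon$.
An error then implies $\|U-a\|^2+4\varepsilon>r-2\log\gamma$, and so $\|U-a\|+2\sqrt\varepsilon>\sqrt{r-2\log\gamma}$. Markov's inequality finishes the proof.
\end{proof}

The statement in~\cite{chen} has $2\Delta$ in place of $\Delta$, and it fails in that form.
Take $U=e_1$, $U'=e_2$, $p=p'=1/2$, $\kappa=1$ and $\log\gamma=2$.
Then $\sigma=0$ and $(2\Delta)^2=8>2\log\gamma$, so that version bounds the error by a quantity tending to $0$ as $m\to\infty$.
However, $U^\top(\hat a-\hat a')=1<\log\gamma$, so the error equals $1$.

\end{document}
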